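# Churning while Learning over Any Horizon: Sharp Guarantees for Ranking Users

Claude

*Autonomous unpublished manuscript*

**Abstract.** A media platform learns the quality of new content by showing it to users, and users who do not engage may leave. When there are two periods, it is known that the platform should choose these users by ranking them on an index, the *experimentation coefficient*. We extend this theorem to any number of periods, any prior, and fully adaptive learning. With $\Lambda$ users and a first-stage budget $B$, every optimal policy follows a closed-form generalization of the index in the first stage, except between users whose indices differ by $O(\sqrt{\log\Lambda/B})$. Ranking by this index in every stage, with suitable batch sizes, loses $O(\log^2\Lambda)$ clicks in total under a Beta prior and $O(\sqrt\Lambda)$ clicks under an arbitrary prior. These bounds do not depend on the horizon, the number of user types, or the churn rates. We prove matching lower bounds for arbitrary priors and show that exact optimization is NP-hard with three periods.

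**Key words:** recommendation system; learning; churning; index policy; one-armed bandit

## 1. Introduction

Media platforms must test new content on the same users they hope to retain. A user who sees a poor recommendation is more likely to churn, and the size of this effect varies across users. A user who has seen an item during testing also cannot be shown it again once it proves good. The platform therefore has to decide whom to test on and whom to save for later.

The paper *Churning while Learning* (Anonymous n.d., henceforth CwL) formalizes this decision as the *platform recommendation problem*, with two stages and one new item, or *card*. Its main result (Theorem 1 there) states that it is optimal to experiment on users in decreasing order of an explicit experimentation coefficient (EC). CwL leaves the extension to more stages as a question for future research.

The two-stage proof relies on the fact that observations made in the last stage are worthless, so the value of the remaining users is a sum of individual terms. This fails with three stages. A user who is saved is then also a future source of information, whose worth depends on which other users remain. We bound this interaction uniformly over the horizon.

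### 1.1. Our Contributions

1. We define an EC for every horizon and show that every optimal policy respects it in the first stage, up to an explicit margin (Theorem 1(a)). The margin is zero for two stages, which recovers the theorem of CwL.
2. We show that ranking in every stage loses at most a constant times the Bayesian regret of a classical one-armed bandit with no churn (Theorem 1(b)). This is $O(\log^2\Lambda)$ for Beta priors and $O(\sqrt\Lambda)$ in general. Corollary 1 gives polynomial-time versions.
3. We show that the prior-free bounds have the right order (Theorem 2). We also show that, unless P = NP, no efficiently computable index is exactly optimal with three stages (Theorem 3).
4. We extend the guarantees, up to logarithmic factors, to users whose types change with their clicks (Theorem 4).

### 1.2. Literature Review

**Learning with churn.** CwL is the closest work, and we take from it the model and the idea of an EC. Hamilton and Singal (n.d.) also study experimentation under heterogeneous churn, in a working paper that we have not been able to consult. Bastani et al. (2022), Ben-Porat et al. (2022), and Yang et al. (2024) study what to recommend to a user who may disengage. Our question is which members of a shrinking population should supply information that benefits the others. We are not aware of an earlier guarantee for the adaptive multi-stage version of this problem.

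**Index policies.** For finite-horizon restless bandits with $\Lambda$ arms, relaxations give an $O(\sqrt\Lambda)$ optimality gap (Brown and Smith 2020), and an $O(1)$ gap under non-degeneracy (Zhang and Frazier 2021). The constants depend on the horizon. Brown and Zhang (2022) allow a shared signal, which is exogenous. In our problem the shared signal is a posterior controlled by the platform, so these results do not apply. Cygan et al. (2013) and Segev (2022) schedule randomly departing customers without learning.

**Sequential and batched experiments.** Our benchmark is the one-armed bandit of Bradt et al. (1956). The orders of its regret are classical (see Lai 1987, Audibert and Bubeck 2009). We rederive them using tests on a grid, as in Perchet et al. (2016). Corollary 1 uses the sparse sampling method of Kearns et al. (2002). The new steps are a bound on the marginal value of a user and the resulting reduction to this benchmark.

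Section 2 presents the model, Section 3 states the results, and Section 4 concludes. Proofs are in the appendix.

## 2. Model and Preliminaries

### 2.1. Model and Notation

There are $T\ge2$ stages and $\Lambda$ users. User $i$ has a known type $(q_i,\delta_i)$ with $q_i,\delta_i\ge0$ and $q_i+\delta_i\le1$. In each stage, every remaining user sees one card. She then churns with probability $q_i$ if she clicks and $q_i+\delta_i$ if she does not.

Old cards are in unlimited supply and have a known click through rate (CTR) $p\in(0,1)$. The new card has CTR $\theta$, drawn from an arbitrary prior $\nu_0$ on $[0,1]$. Given $\theta$, all click and churn draws use independent randomness. We say that a user is *exposed* when she sees the new card, which may happen at most once.

Exactly $B$ users must be exposed in stage 1, where $1\le B\le\Lambda$. In later stages the platform may expose any remaining unexposed users, as a function of the entire history. Let $\mathcal R(\pi)$ be the expected total number of clicks under policy $\pi$. The *loss* of $\pi$ is $\max_{\pi'}\mathcal R(\pi')-\mathcal R(\pi)$. The model of CwL is the case of $T=2$ with a Beta prior.

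For a belief $\nu$ about $\theta$, define

$$a(\nu)=\mathbb E_\nu(\theta-p)^+,\qquad d(\nu)=\mathbb E_\nu(p-\theta)^+,\qquad m(\nu)=a(\nu)-d(\nu).$$

We omit the argument when it is clear. Let $\nu^b$ be the random posterior after $b$ further exposures, and let

$$G_b(\nu)=\mathbb E\big[m(\nu^b)^+\big].$$

The functions $a,d,m$ are linear in $\nu$, so Bayesian updating preserves their expectations. In particular, $G_b\le a$. Throughout,

$$W=\frac1{1-p},\qquad L=1+\ln\Lambda .$$

We write $A+j$ and $A-j$ for adding a user to a set and removing one from it.

### 2.2. Preliminary Observations

**Observation 1: An exposure is worth a known weight times $\theta-p$.** A user who sees an old card stays with probability $s_i=1-q_i-\delta_i(1-p)$. Set $v_{i,T+1}=w_{i,T+1}=0$, and for $t\le T$ define

$$v_{i,t}=p+s_iv_{i,t+1},\qquad w_{i,t}=1+\delta_iv_{i,t+1}=1+\delta_i\,p\sum_{u=0}^{T-t-1}s_i^u .$$

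Here $v_{i,t}$ is her expected number of clicks from stage $t$ onward if she sees only old cards. If she sees a card with CTR $z$ in stage $t$, then

$$\mathbb E\big[\text{click}+v_{i,t+1}\mathbf 1\{\text{she stays}\}\big]=z+(1-q_i-\delta_i+\delta_iz)v_{i,t+1}=v_{i,t}+w_{i,t}(z-p).$$

Let $S_t$ be the set exposed in stage $t$. Summing over users and stages gives

$$\mathcal R(\pi)=\sum_i v_{i,1}+\mathbb E\sum_{t=1}^T\sum_{i\in S_t}w_{i,t}(\theta-p).\tag{1}$$

The first term does not depend on $\pi$, and we drop it from now on.

**Observation 2: The state is a pool and a belief.** The *pool* $A$ consists of the users who have neither churned nor been exposed. For a set $C$, let $C'$ be the random subset that retains each $i\in C$ independently with probability $s_i$. Only clicks on the new card are informative about $\theta$. By (1), the optimal values satisfy $V_{T+1}=0$ and

$$Q_t(A,\nu,S)=m(\nu)\sum_{i\in S}w_{i,t}+\mathbb E\,V_{t+1}\big((A\setminus S)',\nu^{|S|}\big),\qquad V_t(A,\nu)=\max_{S\subseteq A}Q_t(A,\nu,S).\tag{2}$$

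The survivors and the posterior in (2) are independent. For $t=1$ the maximum is restricted to $|S|=B$. The last stage has value $V_T(A,\nu)=|A|\,m^+$.

**Observation 3: Weights decay at a rate controlled by churn.** For $t<T$, the definitions give

$$w_{i,t}-s_iw_{i,t+1}=q_i+\delta_i\le W(1-s_i).$$

Since $w_{i,T}=1$, induction gives $1\le w_{i,t}\le W$ for all $t\le T$. Moreover, for every belief and every $t<T$,

$$s_i\,(w_{i,t+1}m+Wd)\le w_{i,t}m+Wd.\tag{3}$$

Indeed, the right side minus the left side equals $(q_i+\delta_i)m+W(1-s_i)d$, which is at least $(q_i+\delta_i)a\ge0$.

## 3. Optimal Policy for the Multi-Stage Problem

### 3.1. Warm-up Analysis

The horizon can reverse the two-stage prescription even when learning plays no role. Suppose that $\theta<p$ almost surely. The platform then exposes nobody after stage 1, and by (1) it should spend its budget on the users with the smallest $w_{i,1}$.

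Take $p=0.05$, new users of type $(0.47,0.04)$, and regular users of type $(0.04,0.02)$. These values are close to the estimates in CwL. For $T=2$, the quantity $(w_{i,1}-1)/p$ equals $0.04$ for new users and $0.02$ for regular users, so regular users are exposed first. For $T\ge6$, it is below $0.079$ for new users and above $0.088$ for regular users, so the order is reversed. A regular user reacts less to a poor card, but losing her costs many more future clicks.

When $\theta$ can exceed $p$, the index must also account for the option of exposing a user later.

### 3.2. Optimal Policy

**Definition 1 (Multi-stage EC).** For stage $t$, belief $\nu$, and batch size $b$, the EC of user $i$ is

$$\rho_{i,t}(\nu,b)=w_{i,t}\,m(\nu)-s_i\,w_{i,t+1}\,G_b(\nu).$$

We write $\rho_i=\rho_{i,1}(\nu_0,B)$ for the first-stage EC.

**Definition 2 (Rank policy).** In each stage, a rank policy chooses a batch size $b$ and exposes the $b$ members of the pool with the largest $\rho_{i,t}(\nu,b)$. In stage 1 it uses $b=B$, and we call the resulting choice the *rank allocation*.

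Our bounds use two statistical quantities. Let $D\in(0,\infty]$ satisfy

$$\mathbb P(0<|\theta-p|\le z)\le Dz\quad\text{for all }z>0 .$$

Every Beta prior admits a finite $D$, because its density is bounded near $p$. For $n,x\ge1$, define

$$\varepsilon(n,x)=\min\left\{\sqrt{\frac{1+\ln x}{n}},\ \frac{D(1+\ln x)}{n}\right\}.$$

Next, let $Y_1,Y_2,\dots$ be independent $\mathrm{Bern}(\theta)$ variables given $\theta$. For a stopping time $\tau\in\{0,\dots,\Lambda\}$ of this sequence, define

$$\mathrm{Reg}(\tau)=\mathbb E\big[\tau(p-\theta)^++(\Lambda-\tau)(\theta-p)^+\big],\qquad \mathrm{Reg}^*=\min_\tau\mathrm{Reg}(\tau).$$

This is the Bayesian regret of a learner who serves $\Lambda$ identical users one at a time, faces no churn, and may drop the new card at any moment.

**Theorem 1 (Ranking at every horizon).** *The following hold for every horizon, prior, budget, and collection of user types.*

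*(a) Let $\eta=W\varepsilon(B,\Lambda)$. If $\rho_i-\rho_j>\eta$, then no optimal policy exposes $j$ and withholds $i$ in stage 1. In particular, if the ECs of distinct types differ by more than $\eta$, the rank allocation is the unique optimal allocation of the budget across types. Without any such gap condition, the rank allocation followed by an optimal continuation has loss at most $WB\,\varepsilon(B,\Lambda/B)$.*

*(b) Some rank policy has loss at most*

$$2W\,\mathrm{Reg}^*\ \le\ 2W\min\big\{7\sqrt\Lambda,\ 1+2DL^2\big\}.$$

*(c) If $T=2$, then $\eta$ and both loss bounds can be replaced by zero.*

**Interpreting Theorem 1.** For $T=2$, Definition 1 gives

$$\rho_i=(m-G_B)+(q_i+\delta_i)G_B-\delta_i\,p\,(G_B-m).$$

In the notation of CwL, $G_B=\mathbb E[p^y]-p^{\rm old}$ and $G_B-m=\mathbb E[p^y]-\mu_0$. Thus $\rho_i$ is their EC plus a constant. Part (c) is their theorem, with uniqueness understood up to ties.

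Part (a) shows that exact optimality persists at every horizon. If the gaps between types are bounded away from zero, a budget of order $\log\Lambda$ suffices. If the prior is Beta and $B$ is a fixed fraction of $\Lambda$, the rank allocation loses $O(1)$ clicks whatever the gaps.

Part (b) also covers small budgets, where most learning occurs after stage 1. The platform cannot imitate the sequential learner, because it has only $T$ rounds and its users leave while it waits. Its own regret against a platform that knows $\theta$ can be linear in $\Lambda$. The theorem says that the additional cost of restricting to rank policies is at most $2W$ times the sequential learner's regret.

A rank policy has at most $\Lambda+1$ choices per stage, in place of $2^\Lambda$. This allows good batch sizes to be computed.

**Corollary 1 (Computation).** *Fix $p$ and an integer $R\ge1$, and suppose posterior means can be evaluated efficiently, as they can for Beta priors. There is a randomized rank policy that uses a number of arithmetic operations polynomial in $\Lambda$ and $T$ and has loss at most*

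$$1+4W\Lambda^{1/R}(1+RDL)$$

*for every $T$. If $T\le R+1$, its loss is at most $1+2W\,\mathrm{Reg}^*$.*

For a Beta prior, polynomial time therefore suffices for loss $O(\log^2\Lambda)$ at each fixed horizon. For any fixed $c>0$, it also suffices for loss $O(\Lambda^c)$ uniformly over all horizons.

### 3.3. Cost of Ranking

The error terms in Theorem 1 are already necessary with three stages.

**Theorem 2 (Lower bound).** *There is an absolute constant $c_0$ with the following property. Let $B\ge c_0$ and $\Lambda\ge c_0B$, and put*

$$\Delta=\tfrac14\min\big\{1,\sqrt{\ln(\Lambda/B)/B}\big\}.$$

*Then there is an instance with $T=3$, $p=1/2$, and two types whose ECs differ by at least $\Delta/100$, in which every policy that starts with the rank allocation has loss at least $B\Delta/25$.*

Taking $B=\lfloor\Lambda/c_0\rfloor$ shows that, at $p=1/2$, the worst-case loss of the best rank policy is $\Theta(\sqrt\Lambda)$. For $\ln\Lambda\le B\le\sqrt\Lambda$, both prior-free bounds in Theorem 1(a) are tight up to constants. For $B\le\ln(\Lambda/B)$, ranking fails despite a constant gap, so a logarithmic budget is needed for exactness.

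Changing the index does not restore exact optimality at a reasonable computational cost.

**Theorem 3 (Hardness).** *Computing an optimal first-stage allocation is NP-hard, even when $T=3$ and the prior is $\mathrm{Beta}(1,1)$.*

### 3.4. Evolving User Types

A new user who clicks may become a regular user. To capture this, give each user an observed state $x$ in a finite set. The state moves according to a matrix $P_1$ after a click and $P_0$ otherwise. The matrices are substochastic, and the missing mass is the churn probability. Let $P=pP_1+(1-p)P_0$ and $v_{T+1}=u_{T+1}=0$, and define the vectors

$$v_t=p\mathbf 1+Pv_{t+1},\qquad w_t=\mathbf 1+(P_1-P_0)v_{t+1},\qquad u_t=\max\{w_t,Pu_{t+1}\}.$$

The EC of a user in state $x$ is now $w_t(x)\,m-(Pu_{t+1})(x)\,G_b$. For fixed types we have $u_t=w_t$, so this agrees with Definition 1.

**Theorem 4 (Evolving types).** *Suppose $0\le w_t(x)\le\overline W$ for all $t$ and $x$. If $\rho_i-\rho_j>8\overline WL\,\varepsilon(B,\Lambda)$, then no optimal policy exposes $j$ and withholds $i$ in stage 1. Moreover, some rank policy has loss at most $8\overline W\min\{2L^{3/2}\sqrt\Lambda,\ DL^3\}$.*

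## 4. Conclusions

The ranking rule of CwL extends to fully adaptive learning over any horizon once the index accounts for each user's remaining lifetime. It is exactly optimal in the first stage for well-separated types, and its total cost is controlled by a bandit problem without churn.

Several questions remain open. We do not know whether $\log^2\Lambda$ is the right order for a fixed Beta prior, or whether that loss can be attained in time polynomial in both $\Lambda$ and $T$. Our proofs also rely on a single new card, no arrivals, and the freedom to expose additional users after stage 1.

## References

Anonymous. n.d. Churning while learning: Maximizing user engagement in a recommendation system. Manuscript, authors blinded for review.

Audibert, J.-Y., S. Bubeck. 2009. Minimax policies for adversarial and stochastic bandits. *Conference on Learning Theory*.

Bastani, H., P. Harsha, G. Perakis, D. Singhvi. 2022. Learning personalized product recommendations with customer disengagement. *Manufacturing & Service Operations Management*. doi:10.1287/msom.2021.1047.

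Ben-Porat, O., L. Cohen, L. Leqi, Z. C. Lipton, Y. Mansour. 2022. Modeling attrition in recommender systems with departing bandits. arXiv:2203.13423.

Bradt, R. N., S. M. Johnson, S. Karlin. 1956. On sequential designs for maximizing the sum of $n$ observations. *Annals of Mathematical Statistics* **27**.

Brown, D. B., J. E. Smith. 2020. Index policies and performance bounds for dynamic selection problems. *Management Science* **66**.

Brown, D. B., J. Zhang. 2022. Dynamic programs with shared resources and signals: Dynamic fluid policies and asymptotic optimality. *Operations Research* **70**(5) 3015–3033.

Cygan, M., M. Englert, A. Gupta, M. Mucha, P. Sankowski. 2013. Catch them if you can: How to serve impatient users. *Innovations in Theoretical Computer Science*.

Garey, M. R., D. S. Johnson. 1979. *Computers and Intractability*. Freeman.

Hamilton, M. L., R. Singal. n.d. Churning while experimenting. Working paper.

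Hoeffding, W. 1963. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* **58**.

Kearns, M., Y. Mansour, A. Y. Ng. 2002. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning* **49**.

Lai, T. L. 1987. Adaptive treatment allocation and the multi-armed bandit problem. *Annals of Statistics* **15**.

Perchet, V., P. Rigollet, S. Chassang, E. Snowberg. 2016. Batched bandit problems. *Annals of Statistics* **44**.

Segev, D. 2022. Near-optimal adaptive policies for serving stochastically departing customers. arXiv:2209.13878.

Yang, Z., X. Liu, L. Ying. 2024. Exploration, exploitation, and engagement in multi-armed bandits with abandonment. *Journal of Machine Learning Research* **25**(9) 1–55.

Zhang, X., P. I. Frazier. 2021. Restless bandits with many arms: Beating the central limit theorem. arXiv:2107.11911.

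## Appendix A: The Value of an Additional User

The first lemma rests on a substitution. If a user is removed, her observation can be obtained by exposing another user early. That user may later need a substitute in turn. Inequality (3) shows that the whole chain of substitutions costs at most $Wd$.

**Lemma 1.** *Let $2\le t\le T$, let $\nu$ be any belief, and let $C$ be a set of users.*

*(i) For $j\notin C$, we have $V_t(C+j,\nu)-V_t(C,\nu)\le w_{j,t}m+Wd$.*

*(ii) For $I$ disjoint from $C$,*

$$0\le V_t(C\cup I,\nu)-V_t(C,\nu)-m^+\sum_{i\in I}w_{i,t}\le W\min\{|I|\,d,\ |C\cup I|\,a\}.$$

*Proof.* (i) We use backward induction. At $t=T$ the difference is $m^+\le a=m+d\le m+Wd$.

Let $t<T$. For any set $K$, any $k\in K$, and any $b$, the induction hypothesis and (3) give

$$\mathbb E\big[V_{t+1}(K',\nu^b)-V_{t+1}((K-k)',\nu^b)\big]\le s_k(w_{k,t+1}m+Wd)\le w_{k,t}m+Wd.\tag{4}$$

Let $S$ be optimal for the pool $C+j$, and let $K=(C+j)\setminus S$. There are three cases.

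- If $j\notin S$, use the action $S$ in the pool $C$ and apply (4) with $k=j$.
- If $j\in S$ and $K=\emptyset$, expose all of $C$. The difference in value is $w_{j,t}m$.
- If $j\in S$ and $K\neq\emptyset$, pick $k\in K$ and use the action $S-j+k$ in the pool $C$. This action produces the same number of observations and withholds $K-k$. By (4), the difference is at most $(w_{j,t}-w_{k,t})m+w_{k,t}m+Wd=w_{j,t}m+Wd$.

(ii) For the lower bound, expose all of $I$ immediately if $m>0$, and never otherwise. Run an optimal policy on $C$ that ignores the observations from $I$.

For the upper bound, apply (i) once for each member of $I$ and use $m\le m^+$. This gives $W|I|d$. The other bound follows from

$$0\le V_t(A,\nu)\le W|A|\,a,\tag{5}$$

which holds because exposing nobody is feasible and each user contributes at most $W(\theta-p)^+$ to (1). ∎

**Lemma 2.** *Fix $t,A,\nu$, and write $Q(S)=Q_t(A,\nu,S)$.*

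*(i) If $|S|=|\tilde S|=b$, then*

$$Q(S)-Q(\tilde S)\le\sum_{i\in S}\rho_{i,t}(\nu,b)-\sum_{i\in\tilde S}\rho_{i,t}(\nu,b)+W\,\mathbb E\min\big\{|\tilde S\setminus S|\,d(\nu^b),\ (|A|-b)\,a(\nu^b)\big\}.$$

*For $t\ge T-1$, equality holds with the last term deleted.*

*(ii) If $t\ge2$ and $S\subseteq\tilde S$, then $Q(S)-Q(\tilde S)\le W|\tilde S\setminus S|\,d(\nu)$.*

*Proof.* (i) For $t\ge T-1$, substitute $V_T(A,\nu)=|A|m^+$ or $V_{T+1}=0$ into (2).

For smaller $t$, let $C=A\setminus(S\cup\tilde S)$, $I=\tilde S\setminus S$, and $J=S\setminus\tilde S$. The action $S$ withholds $C\cup I$, and $\tilde S$ withholds $C\cup J$. At stage $t+1$ and belief $\nu^b$, apply the upper bound of Lemma 1(ii) to $(C',I')$ and the lower bound to $(C',J')$. The claim follows on taking expectations, because

$$\mathbb E\Big[m(\nu^b)^+\sum_{i\in I'}w_{i,t+1}\Big]=G_b(\nu)\sum_{i\in I}s_iw_{i,t+1},$$

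and likewise for $J$.

(ii) It suffices to treat $\tilde S=S+j$. For $t=T$ the difference is $-m\le d$. For $t<T$, put $C=A\setminus\tilde S$ and $b=|S|$. By (4),

$$Q(S)\le m\sum_{i\in\tilde S}w_{i,t}+\mathbb E\,V_{t+1}(C',\nu^b)+Wd.$$

An additional observation can be ignored, so $\mathbb E V_{t+1}(C',\nu^b)\le\mathbb E V_{t+1}(C',\nu^{b+1})$. Hence $Q(S)\le Q(\tilde S)+Wd$. ∎

We now reduce the loss from ranking to the regret of the sequential learner. We realize the outcome of the $n$-th exposure as $Y_n$, ordering users within a stage by their labels.

**Lemma 3.** *Let $0\le n_1\le\dots\le n_R=\Lambda$ be integers, and let $\tau$ be a stopping time with values in $\{n_1,\dots,n_R\}$. For any tie-breaking rule, some rank policy exposes nobody after stage $R+1$ and has loss at most $2W\,\mathrm{Reg}(\tau)$.*

*Proof.* Let $A_t$ be the pool at the start of stage $t$, and let $b_t$ be the batch size. Put $N_t=b_1+\dots+b_t$, and let $\nu_t$ be the belief after stage $t$. Let $\sigma$ be the first stage $t\geq1$ with $\tau\le N_t$, and set $\sigma=\infty$ if there is none. The event $\{\sigma=t\}$ is known at the end of stage $t$.

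*The policy.* Set $b_1=b_1^*=B$, and expose nobody after stage $\sigma$ or once the pool is empty. In any other stage $t\ge2$, let $b_t^*$ be the size of an optimal action at the current state, and use the batch size

$$b_t=\max\big\{b_t^*,\ \min\{|A_t|,\ n_{t-1}-N_{t-1}\}\big\}.$$

We claim that $t\le R+1$ and $\tau\ge n_{t-1}$ in every such stage. This is clear for $t=2$. For $t>2$, the preceding stage did not exhaust the pool, so $N_{t-1}\ge n_{t-2}$. Also $\tau>N_{t-1}$, because $t\le\sigma$. Thus $\tau$ is a grid value larger than $n_{t-2}$, which proves the claim. The policy is therefore well defined and finishes by stage $R+1$.

If $b_t>b_t^*$, then $N_t\le n_{t-1}\le\tau$. Considering the last such stage gives

$$\sum_{t\le\sigma}(b_t-b_t^*)\le\tau.\tag{6}$$

*The loss.* Write $\bar\sigma=\min\{\sigma,T\}$. Telescoping (2) along the policy shows that its loss equals

$$\mathbb E\Big[\sum_{t\le\bar\sigma}\big(V_t(A_t,\nu_{t-1})-Q_t(A_t,\nu_{t-1},S_t)\big)+V_{\bar\sigma+1}(A_{\bar\sigma+1},\nu_{\bar\sigma})\Big].$$

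In stage $t$, enlarge an optimal action to size $b_t$ using Lemma 2(ii). Then exchange it for the top-ranked set $S_t$ using Lemma 2(i). The EC difference is nonpositive, and $|A_t|-b_t\le\Lambda-N_t$. So the $t$-th summand is at most

$$W(b_t-b_t^*)\,d(\nu_{t-1})+W\,\mathbb E\big[\min\{b_t\,d(\nu_t),\ (\Lambda-N_t)\,a(\nu_t)\}\ \big|\ \text{history before stage }t\big].$$

Bound the minimum by its first entry when $t<\sigma$ and by its second entry when $t=\sigma$. By (5), the terminal term is at most $W(\Lambda-N_\sigma)a(\nu_\sigma)$ if $\sigma\le T$. It is zero otherwise.

Each $d(\cdot)$ or $a(\cdot)$ is now multiplied by a quantity that is known when the corresponding belief is formed. By the tower property, we may replace them by $(p-\theta)^+$ and $(\theta-p)^+$. The loss is therefore at most

$$W\,\mathbb E\Big[(p-\theta)^+\Big(\sum_{t\le\sigma}(b_t-b_t^*)+\sum_{t<\sigma}b_t\Big)+2(\theta-p)^+(\Lambda-N_\sigma)\mathbf 1\{\sigma\le T\}\Big].$$

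By the definition of $\sigma$, we have $\sum_{t<\sigma}b_t\le\tau$, and $N_\sigma\ge\tau$ when $\sigma\le T$. Together with (6), this bounds the loss by $2W\,\mathrm{Reg}(\tau)$. ∎

## Appendix B: Bounds for the Sequential Learner

We use Hoeffding's (1963) inequality: the mean of $n$ independent Bernoulli variables deviates from its expectation by at least $y\geq0$ in a given direction with probability at most $e^{-2ny^2}$.

**Lemma 4.** *For an integer $n\ge1$ and a real $x\ge1$, let $r=\sqrt{\ln x/(2n)}$, and let $F=F(n,x)$ be the event $\frac1n\sum_{k\le n}Y_k<p-r$. Then*

$$\mathbb E\min\{d(\nu_0^n),\ x\,a(\nu_0^n)\}\le\mathbb E\big[(p-\theta)^+\mathbf 1_{F^c}+x(\theta-p)^+\mathbf 1_F\big]\le\varepsilon(n,x).$$

*Proof.* The first inequality holds because $F$ is determined by the $n$ observations.

For the second, put $z=|\theta-p|$, $y=(z-r)^+$, and $\ell=1+\ln x$. If $\theta>p$, then $x\,\mathbb P(F\mid\theta)\le xe^{-2n(z+r)^2}\le e^{-2ny^2}$. If $\theta<p$, then $\mathbb P(F^c\mid\theta)\le e^{-2ny^2}$. Since $z\le r+y$ and $ye^{-ny^2}\le(2en)^{-1/2}$, the middle expression is at most

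$$\mathbb E\big[ze^{-2ny^2}\big]\le\big(r+(2en)^{-1/2}\big)\;\mathbb E\big[e^{-ny^2}\mathbf 1\{z>0\}\big].$$

By Cauchy–Schwarz, the first factor is at most $0.83\sqrt{\ell/n}$. The second factor is at most $1$. Since $e^{-ny^2}$ is nonincreasing in $z$, integrating over its level sets also bounds the second factor by

$$D\int_0^\infty e^{-n((z-r)^+)^2}dz=D\Big(r+\sqrt{\pi/(4n)}\Big)\le1.14\,D\sqrt{\ell/n}.$$

Multiplying the bounds proves the lemma. ∎

Now take a grid $1\le n_1\le\dots\le n_R=\Lambda$ and numbers $g_k\in[1,\Lambda]$ with $g_k\ge n_{k+1}-n_k$. Let $F_k=F(n_k,\Lambda/g_k)$. Let $\tau$ be the first $n_k$ with $k<R$ at which $F_k$ occurs, and let $\tau=\Lambda$ if there is none. Then

$$\tau\le n_1+\sum_{k<R}g_k\mathbf 1_{F_k^c},\qquad \Lambda-\tau\le\Lambda\sum_{k<R}\mathbf 1_{F_k}.$$

Lemma 4 therefore gives

$$\mathrm{Reg}(\tau)\le n_1+\sum_{k<R}g_k\,\varepsilon(n_k,\Lambda/g_k).\tag{7}$$

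## Appendix C: Omitted Proofs

### Proof of Theorem 1

(a) Suppose an optimal first-stage set $S$ contains $j$ and omits $i$. Apply Lemma 2(i) with $\tilde S=S-j+i$, followed by Lemma 4:

$$0\le Q(S)-Q(\tilde S)\le\rho_j-\rho_i+W\varepsilon(B,\Lambda).$$

Hence $\rho_i-\rho_j\le\eta$. If all gaps between types exceed $\eta$, only the rank allocation satisfies this condition.

Next, let $\tilde S$ be the rank allocation. The same two lemmas give

$$Q(S)-Q(\tilde S)\le W\,\mathbb E\min\{B\,d(\nu_0^B),\ \Lambda\,a(\nu_0^B)\}\le WB\,\varepsilon(B,\Lambda/B).$$

(b) Lemma 3 with the grid $0,1,\dots,\Lambda$ gives the bound $2W\,\mathrm{Reg}^*$.

To estimate $\mathrm{Reg}^*$, use (7) with $n_k=g_k$ ranging over the powers of two below $\Lambda$, and $n_R=\Lambda$. There are $\lceil\log_2\Lambda\rceil\le2L$ summands, each at most $DL$. So $\mathrm{Reg}^*\le1+2DL^2$.

Each summand is also at most $\sqrt{n_k(1+\ln(\Lambda/n_k))}$, which is increasing in $n_k\in(0,\Lambda]$. The $(j+1)$-th largest of these powers of two is at most $2^{-j}\Lambda$. Therefore

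$$\mathrm{Reg}^*\le1+\sqrt\Lambda\sum_{j\ge0}2^{-j/2}\sqrt{1+j\ln2}\le1+6\sqrt\Lambda\le7\sqrt\Lambda.$$

Here Jensen's inequality bounds the series by $(2+\sqrt2)\sqrt{1+(1+\sqrt2)\ln2}<6$.

(c) For $T=2$, Lemma 2(i) has no error term in stage 1. In stage 2 it is optimal to expose everyone or no one, and both are rank actions. ∎

### Proof of Corollary 1

Let $h=\min\{T,R+1\}$. Consider rank policies that break ties by user label and expose nobody after stage $h$. If $T\le R+1$, the best of them has loss at most $2W\,\mathrm{Reg}^*$.

For general $T$, take $n_k=\lceil\Lambda^{k/R}\rceil$ and $g_k=n_{k+1}\le2\Lambda^{1/R}n_k$. By (7) and Lemma 3, the best of them has loss at most $4W\Lambda^{1/R}(1+RDL)$.

It remains to come within one click of the best policy in this class. The class defines a decision process with $h$ stages and at most $\Lambda+1$ actions per state. Its ECs and transitions can be computed and simulated in polynomial time from posterior means.

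Estimate its action values recursively, averaging over $M$ independent successor states for each action. Every estimate has absolute value at most $\Lambda W$. Let $e_k$ be the largest, over states with $k$ stages left, of the expected maximum error over actions. Each average has bias at most $e_{k-1}$ and standard deviation at most $\Lambda W/\sqrt M$. Thus $e_0=0$ and

$$e_k\le e_{k-1}+(\Lambda+1)\Lambda W/\sqrt M .$$

Acting greedily on fresh estimates in each stage loses at most $2\sum_{k\le h}e_k$. This is at most $1$ when $M=\lceil2h^2(\Lambda+1)\Lambda W\rceil^2$. The recursion has $O\big(((\Lambda+1)M)^h\big)$ nodes, which is polynomial for fixed $R$ and $p$. The weights take $O(\Lambda T)$ operations to compute. ∎

The next two proofs use the following case of (2), for $T=3$:

$$V_2(A,\nu)=\max_{S\subseteq A}\Big\{m(\nu)\sum_{i\in S}w_{i,2}+G_{|S|}(\nu)\sum_{i\in A\setminus S}s_i\Big\}.\tag{8}$$

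### Proof of Theorem 2

Put $\lambda=B\Delta^2$. Then $B\ge16\lambda$ and $\Lambda\ge Be^{16\lambda}$, and $\lambda\to\infty$ as $c_0\to\infty$. All $o(1)$ terms below vanish uniformly in this limit.

*The instance.* Let $\theta=\frac12\pm\Delta$ with equal probabilities. There are two types:

- $B$ users of type 1, with $(q,\delta)=(\frac25,0)$, so that $s_i=\frac35$ and $w_{i,2}=1$;
- $\Lambda-B$ users of type 2, with $(q,\delta)=(\frac14,\frac12)$, so that $s_i=\frac12$ and $w_{i,2}=\frac54$.

We have $m(\nu_0)=0$, so stage 1 contributes nothing to (2). Also $a(\nu_0)=\Delta/2$. A majority vote on $B$ observations identifies $\theta$ with probability $1-o(1)$, so $G_B(\nu_0)=(\frac12-o(1))\Delta$.

The EC of type 1 exceeds that of type 2 by $(\frac58-\frac35)G_B\ge\Delta/100$. The rank allocation therefore exposes exactly the type 1 users.

Let $f(M,J)$ be the value (8) at the random posterior $\nu=\nu_0^B$, for a pool of $M$ users of type 2 and $J$ users of type 1. Below, $M\sim\mathrm{Binom}(\Lambda-2B,\frac12)$ is independent of $\nu$.

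*The rank allocation.* We have $f(n+1,0)\le f(n,0)+\frac54a(\nu)$. To see this, take an optimal action for $n+1$ users. If it withholds someone, deleting that user loses $G_b/2\le a$. Otherwise, deleting any user loses $\frac54m\le\frac54a$.

The rank allocation withholds $\Lambda-B$ users of type 2. Its value is thus at most

$$\mathbb Ef(M,0)+\tfrac54\cdot\tfrac B2\cdot\tfrac\Delta2=\mathbb Ef(M,0)+\tfrac5{16}B\Delta.\tag{9}$$

*An event on which experimentation continues.* Let $Z$ be the number of clicks minus the number of non-clicks on the new card in stage 1. Define

$$\mathcal E=\{-3B\Delta\le Z\le-\tfrac32B\Delta,\ \ M\ge\Lambda/3\}.$$

Given $\theta=\frac12-\Delta$, the variable $Z$ has mean $-2B\Delta$ and variance at most $B$. Chebyshev's inequality gives $\mathbb P(\mathcal E)\ge\frac12-o(1)$.

The posterior log-odds of $\theta=\frac12+\Delta$ equal $Z\ln\frac{1+2\Delta}{1-2\Delta}$, and this logarithm lies in $[4\Delta,5\Delta]$. On $\mathcal E$, the posterior probability of the high CTR therefore lies in $[\frac12e^{-15\lambda},e^{-6\lambda}]$. Hence

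$$m(\nu)=-(1-o(1))\Delta,\qquad a(\nu)\ge\tfrac12\Delta e^{-15\lambda},\qquad M\,a(\nu)\ge\tfrac16B\Delta e^{\lambda}.$$

We claim that on $\mathcal E$, every optimal action for $f(M,0)$ exposes more than $B/2$ users.

First suppose $b\le B/2$. The posterior mean can exceed $p$ only if the new observations raise $Z$ by more than $\frac32B\Delta$. Under the high CTR, the increase has mean at most $B\Delta$ and variance at most $B/2$. The event thus has probability at most $2/\lambda$. So $G_b\le2a/\lambda$, and the action has value at most $Ma/\lambda$.

Now take $b=20B$. A majority vote on the new observations and Hoeffding's inequality give

$$G_b\ge a(1-e^{-40\lambda})-\Delta e^{-40\lambda}=(1-o(1))a .$$

This action has value at least $\frac12(M-20B)G_b-25B\Delta=(\frac12-o(1))Ma$, which proves the claim.

*A better allocation.* Expose $B$ users of type 2 in stage 1. The resulting value is $\mathbb Ef(M,J)$, with $J\sim\mathrm{Binom}(B,\frac35)$ independent of $(M,\nu)$.

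By Lemma 1(ii), $f(M,J)\ge f(M,0)+Jm^+$ always holds. On $\mathcal E$ we have $m<0$, and the claim lets us replace at least $\min\{J,B/2\}$ exposed users of type 2 by users of type 1. Each replacement saves $|m|/4$ and does not decrease the second term of (8). Thus

$$\mathbb Ef(M,J)-\mathbb Ef(M,0)\ge\tfrac35BG_B(\nu_0)+\tfrac14\mathbb E\big[\mathbf 1_{\mathcal E}\,|m|\min\{J,B/2\}\big]\ge\big(\tfrac3{10}+\tfrac1{16}-o(1)\big)B\Delta .$$

Comparing with (9), the loss is at least $(\frac1{20}-o(1))B\Delta$. This is at least $B\Delta/25$ for large $c_0$. ∎

### Proof of Theorem 3

It is NP-complete to decide whether $2B$ positive integers can be split into two sets of equal size and equal sum (Garey and Johnson 1979, problem SP12). Multiply each integer by $2B$ and subtract the original total. This gives integers $x_1,\dots,x_{2B}$, and the question becomes whether some $B$ of them sum to zero.

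Let $X=\max_i|x_i|$, and let $\zeta=(2+B+X)^{-c}$ for a sufficiently large absolute integer $c$. In this proof, $O(\cdot)$ hides factors bounded by a fixed polynomial in $B$ and $X$.

*The instance.* Take the uniform prior, budget $B$, and $p=\frac{B+1}{B+2}$. Then $m_0:=m(\nu_0)\le-\frac16$. Define

$$\kappa_1=\frac1{(B+2)^2(B+3)},\qquad\kappa_2=\frac{2\kappa_1}{B+4},\qquad s_i=\zeta^3+\zeta^4x_i,$$

$$y_i=\tfrac12\kappa_1\zeta^3+(2\kappa_2B\zeta^3-\kappa_1)(s_i-\zeta^3)-\kappa_2(s_i^2-\zeta^6).$$

For each $i\le2B$, create an *item user* with

$$\delta_i=\frac{y_i}{|m_0|\,p\,(1+s_i)},\qquad q_i=1-s_i-\delta_i(1-p).$$

Her survival probability is $s_i$, and $m_0w_{i,1}=m_0-y_i$. Since $y_i=\frac12\kappa_1\zeta^3+O(\zeta^4)$ and $\kappa_1\le\frac1{36}$, we have $0<p\delta_i<s_i$. Hence $q_i+\delta_i<1$, and $q_i>0$ because $\zeta$ is small.

Add one *anchor* user of type $(0,0)$. All parameters are rationals of polynomial length.

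*Stage 2 values.* With probability $1/(B+1)$, all $B$ first-stage exposures produce clicks. The posterior is then $\mathrm{Beta}(B+1,1)$, for which

$$m=0,\qquad G_1=\frac{p}{(B+2)(B+3)},\qquad G_2=\frac{2p}{(B+3)(B+4)}.$$

In particular, $G_1=(B+1)\kappa_1$ and $2G_1-G_2=2(B+1)\kappa_2$.

Any record of at most $B+2$ observations that contains a non-click has posterior mean at most $\frac{B+2}{B+4}<p$. After any other first-stage outcome, (8) is therefore zero for pools of at most three users.

*Withholding the anchor.* Suppose the platform withholds the anchor and a set $K$ of $B$ item users. Let $e_1=\sum_{i\in K}s_i$ and $e_2=\frac12\big(e_1^2-\sum_{i\in K}s_i^2\big)$.

Exactly one item user survives with probability $e_1-2e_2+O(\zeta^9)$. Exactly two survive with probability $e_2+O(\zeta^9)$, and more survive with probability $O(\zeta^9)$. After $B$ clicks, the value (8) with zero, one, or two surviving item users is $0$, $G_1$, or $G_2+O(\zeta^3)$, respectively. In all cases (8) is at most $2(2B+1)$.

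The value of this allocation is thus

$$Bm_0-\sum_{i\notin K}y_i+\kappa_1e_1-2\kappa_2e_2+O(\zeta^9).\tag{10}$$

Substituting the definition of $y_i$ turns (10) into

$$\Gamma-\kappa_2\,\zeta^8\Big(\sum_{i\in K}x_i\Big)^2+O(\zeta^9),\tag{11}$$

where $\Gamma$ does not depend on $K$.

*Exposing the anchor.* In this case, stage 2 has positive value only if at least two item users survive, which has probability $O(\zeta^6)$. The total value is at most $Bm_0+O(\zeta^6)$. In contrast, (10) equals $Bm_0+\frac12B\kappa_1\zeta^3+O(\zeta^4)$.

Both $1/\kappa_1$ and $1/\kappa_2$ are polynomial in $B$. For large $c$, every optimal allocation therefore withholds the anchor. By (11), it also minimizes the integer $(\sum_{i\in K}x_i)^2$, and so decides the partition instance. ∎

### Proof of Theorem 4

The derivations of (1) and (2) are unchanged, with weights $w_t(x)$ and with $C'$ now recording the survivors and their new states. For $t\ge2$ and $j\in A$, write $\partial_j=V_t(A,\nu)-V_t(A-j,\nu)$.

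*Step 1: a harmonic bound.* Let $n=|A|$, $H_n=\sum_{k\le n}1/k$, and $\beta=\overline W(a+d)$. We show by backward induction that

$$\frac1n\sum_{j\in A}\partial_j\le\beta H_n,\qquad\max_{j\in A}\partial_j\le\beta(1+H_n).$$

Both statements are trivial at stage $T+1$. Let $S$ be optimal for $A$, and put $b=|S|$ and $K=A\setminus S$. If $K$ is empty, exposing all of $A-j$ shows that $\partial_j\le\beta$ for every $j$.

Otherwise, for $k\in K$ let

$$c_k=\mathbb E\big[V_{t+1}(K',\nu^b)-V_{t+1}((K-k)',\nu^b)\big].$$

By induction, $c_k\le\beta(1+H_n)$. Since $|K'|\le n-b$, induction also shows that the average $\bar c$ of the $c_k$ is at most $\beta H_{n-b}$.

For $k\in K$, using the action $S$ in the pool $A-k$ gives $\partial_k\le c_k$. For $j\in S$, using $S-j+k$ in the pool $A-j$ and averaging over $k\in K$ gives $\partial_j\le\beta+\bar c$. This proves the bound on the maximum. The average of all $\partial_j$ is at most $\bar c+\beta b/n\le\beta H_n$, which completes the induction.

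*Step 2: the analogue of Lemma 1(ii).* The number $u_t(x)$ is the largest expected weight obtainable by choosing when to expose a user in state $x$. Until she is exposed, her state evolves independently of $\theta$ and of the other users. Treating user $j$ separately therefore gives $\partial_j\ge u_t(x_j)m^+$. Conditioning on $\theta$ and using $w\ge0$ gives $V_t(A,\nu)\le a\sum_{i\in A}u_t(x_i)$.

Since $V_t(A-j,\nu)\ge m^+\sum_{i\in A-j}u_t(x_i)$, $a-m^+=\min\{a,d\}$, and $1+H_\Lambda\le2L$, we obtain

$$0\le\partial_j-u_t(x_j)m^+\le\overline W\psi(\nu),\qquad\psi=\min\{2L(a+d),\ \Lambda a,\ \Lambda d\}.$$

The proof of Lemma 2(i) now applies with the error term $\overline W\,|\tilde S\setminus S|\,\mathbb E\psi(\nu^b)$.

*Step 3: summing the errors.* Considering the cases $a\le d$ and $a>d$ gives

$$\psi\le4L\big(\min\{d,\Lambda a\}+\min\{a,\Lambda d\}\big).$$

Apply Lemma 4 to $(\theta,p)$ and to $(1-\theta,1-p)$. This yields $\mathbb E\psi(\nu_0^n)\le8L\,\varepsilon(n,\Lambda)$. A single exchange then proves the first-stage claim, as in Theorem 1(a).

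Finally, consider the rank policy that always uses the batch size of an optimal action at the current state. Because $\psi$ is concave, $\mathbb E\psi(\nu^k)$ is nonincreasing in $k$. A stage with batch size $b$ therefore contributes at most $\overline W\sum_{k=1}^b\mathbb E\psi(\nu^k)$ to the loss.

Each position in the sequence $Y_1,\dots,Y_\Lambda$ is used at most once, and $\psi\ge0$. The total loss is thus at most

$$\overline W\sum_{n=1}^\Lambda\mathbb E\psi(\nu_0^n)\le8\overline WL\sum_{n=1}^\Lambda\varepsilon(n,\Lambda)\le8\overline W\min\{2L^{3/2}\sqrt\Lambda,\ DL^3\}.\qquad∎$$
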